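# A One-Lemma Proof of the Optimal Guarantee for DR-Submodular Double Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian, Buhmann and Krause showed that `DR-DoubleGreedy` attains the optimal ratio $1/2$ for continuous DR-submodular maximization over a box, even with inexact one-dimensional solvers. We derive their theorem from a single inequality: overwriting a coordinate with the value chosen by the algorithm costs little at *every* point of the current box. This replaces the three separate estimates of the original analysis. It also lowers the additive error from $5\delta/4$ to $\delta$.

## 1 Introduction

Suppose that you must fix $n$ parameters one at a time, for instance the marginals of a mean field approximation. The best value for the next parameter depends on those not yet fixed. Under diminishing returns, a natural compromise is to optimize it twice, with the open parameters all at their lowest and then all at their highest, and to average the two answers. `DR-DoubleGreedy` [1] does this, weighting each answer by the gain it achieves.

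The analysis in [1] first shows that each answer is almost harmless in the other subproblem. It then bounds the gains of the two maintained solutions from below, and finally bounds the loss of an intermediate optimum from above. We show that the first step is unnecessary, and that the other two are instances of one inequality.

**Contributions.** i) We prove the main theorem of [1], for the same algorithm and with inexact subproblems, from one short lemma. ii) The proof gives a smaller additive error. iii) Changing the weights in its last step gives an unbalanced guarantee.

### 1.1 Problem Statement and Related Work

**Notation.** Vectors are bold and are compared coordinate-wise. We write $\mathbf e_i$ for the $i$th basis vector, $\mathbf x|_i t$ for $\mathbf x$ with its $i$th entry replaced by $t$, and $t^+=\max\{t,0\}$.

The problem is
$$
\max_{\mathbf x\in[\mathbf a,\mathbf b]} f(\mathbf x), \tag{P}
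$$
where $f$ is continuous and *DR-submodular*. The latter means that
$$
f(\mathbf p+\lambda\mathbf e_i)-f(\mathbf p)\ \ge\ f(\mathbf q+\lambda\mathbf e_i)-f(\mathbf q)
\qquad(\mathbf p\le\mathbf q,\ \lambda\ge0) \tag{DR}
$$
whenever the four points lie in the box. Taking $\mathbf q=\mathbf p+\lambda\mathbf e_i$ gives midpoint concavity along each coordinate, and hence concavity by continuity. We assume neither differentiability nor nonnegativity.

**Background & Related Work.** Double Greedy is due to Buchbinder, Feldman, Naor and Schwartz [4], whose ratio $1/2$ for set functions matches the oracle lower bound of [7]. Three ingredients of our proof come from their analysis:

- charging twice the loss of the optimum to the gains of two solutions;
- the quantity $\delta_a\delta_b/(\delta_a+\delta_b)$ as a bound on that loss;
- the closing use of the AM–GM inequality.

The method was extended to integer lattices in [11], and to continuous submodular functions, with ratio $1/3$, in [3].

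The closest work is [1], also presented in the thesis [2]. The algorithm and the theorem are theirs, as is the idea of using coordinate-wise concavity on a convex combination. Niazadeh, Roughgarden and Wang [10] obtained the ratio $1/2$ at the same time with different algorithms, based on a zero-sum game and on binary search. Buchbinder and Feldman [5, Theorem 2.5] carried the unbalanced set function bound of Mualem and Feldman [9] over to nonnegative DR-submodular functions, using a grid-based Double Greedy. Jadav, Singh and Aggarwal [8] extended it to weakly DR-submodular functions. Recently, Ene and Nguyen [6, Lemma 3.1] gave a short proof of a Double Greedy type inequality by integrating along three segments. Their inequality concerns multilinear extensions and a binary optimum, and does not analyze the algorithm studied here.

What we add is the comparison with a shifted point in the proof of Lemma 1, and the use of that lemma for the gains as well as the loss. We are not aware of this argument in earlier work.

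## 2 A Short Analysis of DR-DoubleGreedy

### 2.1 The $1/2$-Approximation from One Inequality

We number the coordinates in the order in which they are processed.

> **Algorithm 1:** `DR-DoubleGreedy` [1], with tolerance $\delta\ge0$
>
> Set $\mathbf x^0=\mathbf a$ and $\mathbf y^0=\mathbf b$. For $k=1,\dots,n$, writing $\mathbf x=\mathbf x^{k-1}$ and $\mathbf y=\mathbf y^{k-1}$:
>
> 1. Choose $u_a$ maximizing $t\mapsto f(\mathbf x|_kt)$ over $[a_k,b_k]$ to within $\delta/n$. Put $\delta_a=f(\mathbf x|_ku_a)-f(\mathbf x)$.
> 2. Choose $u_b$ maximizing $t\mapsto f(\mathbf y|_kt)$ over $[a_k,b_k]$ to within $\delta/n$. Put $\delta_b=f(\mathbf y|_ku_b)-f(\mathbf y)$.
> 3. Form the convex combination $u=r_au_a+r_bu_b$, where $r_a=\frac{\delta_a}{\delta_a+\delta_b}$ and $r_b=\frac{\delta_b}{\delta_a+\delta_b}$.
> 4. Set $\mathbf x^k=\mathbf x|_ku$ and $\mathbf y^k=\mathbf y|_ku$.
>
> Return $\mathbf x^n=\mathbf y^n$.

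If $\delta_a=\delta_b=0$, any convex weights may be used. That step 3 is a convex combination is part of the specification in [1], and the proof there relies on it. It is automatic when $\delta=0$. An inexact solver can ensure it by returning its starting point whenever its gain would be negative. Appendix A shows that the requirement cannot be dropped.

**Theorem 1.** *Let $\mathbf x^*$ be an optimal solution of* (P). *The output of Algorithm 1 satisfies*
$$
f(\mathbf x^n)\ \ge\ \tfrac12f(\mathbf x^*)+\tfrac14\,[f(\mathbf a)+f(\mathbf b)]-\delta .
$$

This implies Theorem 1 of [1], which has $5\delta/4$ in place of $\delta$.

**Proof Sketch.** Iteration $k$ flattens the box $[\mathbf x,\mathbf y]$ onto its slice at height $u$. Put
$$
m:=r_b\delta_a=r_a\delta_b=r_ar_b(\delta_a+\delta_b).
$$
Up to the tolerance, no point loses more than $m$ in this flattening.

**Lemma 1.** *In iteration $k$, every $\mathbf w\in[\mathbf x,\mathbf y]$ satisfies*
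$$
f(\mathbf w)-f(\mathbf w|_ku)\ \le\ m+\delta/n .
$$

Take $\delta=0$ for illustration, and apply the lemma to $\mathbf x|_ku_a$, to $\mathbf y|_ku_b$, and twice to the best point of the box. The four losses total at most $4m\le\delta_a+\delta_b$, which is what the two subproblems gained. Hence $f(\mathbf x)+f(\mathbf y)+2\max_{[\mathbf x,\mathbf y]}f$ never decreases. Appendix B.1 gives the complete proof.

**Comparison with the original proof.** In [1], concavity is applied between $u_a$ and $u_b$. This brings in the crossed values $f(\mathbf x|_ku_b)$ and $f(\mathbf y|_ku_a)$, which need a lemma of their own. We instead use (DR) to slide an increment from $u$ down to $r_au_a+r_ba_k$. Concavity is then applied between $u_a$ and $a_k$, where both values are known by definition, so crossed values never arise. The table counts mirror-image cases separately in both proofs.

| | Proof in [1] | This proof |
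|---|---|---|
| Separate estimates | crossed values, gains, loss | Lemma 1 |
| Uses of (DR) | 4 | 2 |
| Uses of concavity | 4 | 2 |
| Uses of near-optimality of $u_a$ or $u_b$ | 6 | 2 |
| Additive error | $5\delta/4$ | $\delta$ |

### 2.2 An Unbalanced Extension

A bound of the form given in [5, 9] follows for Algorithm 1 with no further estimate on $f$. It is not needed for Theorem 1.

**Corollary 1.** *For every $\rho\ge0$,*
$$
f(\mathbf x^n)\ \ge\ \frac{f(\mathbf a)+2\rho f(\mathbf x^*)+\rho^2f(\mathbf b)}{(1+\rho)^2}-\delta .
$$

Both bounds persist under further coordinate ascent. They therefore hold for the multi-epoch mean field method `DG-MeanField-1/2` of [1].

## 3 Conclusions

The value that `DR-DoubleGreedy` computes from two corners of the current box has bounded loss throughout that box. This one property accounts for the progress of both corners and for the decrease of the optimum. It yields the guarantee of [1] with a shorter proof and a smaller error term.

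# Appendix

## A The Update Must Be a Convex Combination

Let $n=1$, $\delta=2$ and $f(t)=\min\{-t,\,2-2t\}$ on $[0,3]$. This function is concave, hence DR-submodular, and its maximum is $0$. The answers $u_a=1$ and $u_b=2$ meet the tolerance, with gains $\delta_a=-1$ and $\delta_b=2$.

Allowing the resulting weights $-1$ and $2$ would give $u=3$ and $f(u)=-4$, whereas the bound of [1] evaluates to $-7/2$. The original theorem therefore needs the convexity requirement just as ours does.

## B Proofs for Section 2

### B.1 Complete Proof of Theorem 1

Fix an iteration $k$. The points $\mathbf x=\mathbf x^{k-1}$ and $\mathbf y=\mathbf y^{k-1}$ agree in their first $k-1$ coordinates, and equal $\mathbf a$ and $\mathbf b$, respectively, in the others.

*Proof of Lemma 1.* Let $\lambda=w_k-u$, and suppose first that $\lambda\ge0$. Put $p=r_au_a+r_ba_k\le u$. Then $\mathbf x|_kp\le\mathbf w|_ku$ and $a_k\le p\le p+\lambda\le w_k$, so
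$$
\begin{aligned}
f(\mathbf w)-f(\mathbf w|_ku)
&\le f(\mathbf x|_k(p+\lambda))-f(\mathbf x|_kp)\\
&\le [f(\mathbf x)+\delta_a+\delta/n]-[f(\mathbf x)+r_a\delta_a]\ =\ m+\delta/n .
\end{aligned}
$$
The first inequality is (DR). In the second, the first bracket comes from the choice of $u_a$, and the other from concavity between $a_k$ and $u_a$.

The case $\lambda<0$ is the mirror image. With $q=r_ab_k+r_bu_b\ge u$ we have $\mathbf w\le\mathbf y|_k(q+\lambda)$, and the same three facts give
$$
f(\mathbf w)-f(\mathbf w|_ku)\le f(\mathbf y|_k(q+\lambda))-f(\mathbf y|_kq)\le\delta_b+\delta/n-r_b\delta_b=m+\delta/n .\qquad\square
$$

*Proof of Theorem 1.* Let $M_k$ be the maximum of $f$ on $[\mathbf x^k,\mathbf y^k]$. Apply Lemma 1 to three points: the better of $\mathbf x$ and $\mathbf x|_ku_a$, the better of $\mathbf y$ and $\mathbf y|_ku_b$, and a maximizer of $f$ on $[\mathbf x,\mathbf y]$. Setting coordinate $k$ to $u$ sends them to $\mathbf x^k$, to $\mathbf y^k$, and into $[\mathbf x^k,\mathbf y^k]$, respectively. Hence
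$$
\begin{aligned}
f(\mathbf x^k)&\ge f(\mathbf x^{k-1})+\delta_a^+-m-\delta/n,\\
f(\mathbf y^k)&\ge f(\mathbf y^{k-1})+\delta_b^+-m-\delta/n,\\
M_k&\ge M_{k-1}-m-\delta/n .
\end{aligned} \tag{1}
$$
Since $0\le r_ar_b\le\frac14$, we have $4m\le\delta_a^++\delta_b^+$. Adding the lines of (1) with weights $1,1,2$ thus shows that $f(\mathbf x^k)+f(\mathbf y^k)+2M_k$ drops by at most $4\delta/n$ per iteration. The final box is the single point $\mathbf x^n$, so
$$
4f(\mathbf x^n)\ \ge\ f(\mathbf a)+f(\mathbf b)+2f(\mathbf x^*)-4\delta .\qquad\blacksquare
$$

### B.2 Proof of Corollary 1

We have $\delta_a^++\rho^2\delta_b^+\ge(1+\rho)^2m$. Indeed, if $\delta_a+\delta_b\le0$ then $m\le0$. Otherwise both gains are nonnegative, and the left side exceeds the right by $(\delta_a+\delta_b)(r_a-\rho r_b)^2$. Now add the lines of (1) with weights $1,\rho^2,2\rho$, sum over $k$, and divide by $(1+\rho)^2$. $\blacksquare$
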